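# Planar Network Inhibition with a Sliding Window

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Phillips proved that the best fixed-budget attack on an undirected planar flow network, with one source, one sink and linear partial destruction of edges, can be found in pseudopolynomial time and admits a fully polynomial-time approximation scheme (FPTAS). We give a short proof of this theorem that meets all of her time bounds.

For integer data, we find an optimal attack in $O(nk(1+\min\{B,C\})\lg n)$ arithmetic operations. Here $n$ is the number of nodes, $B$ is the budget, $C$ is the optimal residual capacity, and $k=O(n)$ is the number of faces on a shortest dual path between source and sink. A sliding-window minimum replaces the search in Monge arrays. Running the same algorithm, unchanged, on rounded capacities gives an FPTAS that uses $O(n^2k(1+1/\epsilon)\lg n)$ operations, whatever the size of the input numbers.

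## 1 INTRODUCTION

Smugglers move cargo over a map of roads, and a customs service has a fixed sum to spend on inspections. Closing each road has a price, and half the price stops half the traffic. Where should the money go?

This is the network inhibition problem of Phillips [11]. She showed that it is strongly NP-complete in general and weakly NP-complete on planar graphs. Her main theorem is the matching positive result for planar graphs, which we reprove here. We do not revisit the hardness results.

**Problem Statement:** We are given a connected, simple, undirected graph $G$ embedded in the plane, with $n$ nodes, $m=O(n)$ edges, a source $s$ and a sink $t\ne s$. Edge $e$ has an integer *capacity* $c_e\ge0$ and a *destruction cost* $d_e$, which is a nonnegative integer or $\infty$. For an integer *budget* $B\ge0$, an *attack* is a choice of fractions $\alpha_e\in[0,1]$ with $\sum_e\alpha_ed_e\le B$, where $0\cdot\infty=0$.

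The value $\mathrm{val}(\alpha)$ of an attack is the maximum $s$-$t$ flow under the residual capacities $(1-\alpha_e)c_e$. Equivalently, it is the least residual capacity of an $s$-$t$ cut [3]. We seek an attack of least value $C$, which need not be an integer.

Let $f_1,\dots,f_k$ be a shortest path in the dual graph from a face incident with $s$ to a face incident with $t$. Running times count arithmetic operations, including rounding down, at unit cost.

We prove two bounds for this problem.

| | Phillips [11] | This paper |
|---|---|---|
| Exact | $O(nkC\lg(nC))$ or $O(n^3C)$, and the same with $B$ for $C$ | $O(nk(1+\min\{B,C\})\lg n)$ |
| FPTAS | $O(n^2k(1+1/\epsilon)\lg(n(1+1/\epsilon)))$ or $O(n^4(1+1/\epsilon))$ | $O(n^2k(1+1/\epsilon)\lg n)$ |

Since $k=O(n)$, the right column implies every bound in the middle column, where $B$ and $C$ are read as at least 1.

We keep Phillips's framework. Cuts become dual cycles that cross a fixed $s$-$t$ path an odd number of times, and only one edge need be partially cut. That edge joins two precomputed paths, and the table size is found by doubling. The restriction to $k$ starting faces goes back to Itai and Shiloach [7]. The rest of the argument becomes simpler in three ways.

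- **No Monge arrays or second-best paths.** Phillips modifies Dijkstra's algorithm to keep the two paths off the partially cut edge, and joins them by matrix searching [1]. We allow arbitrary walks and join them with one scan of two sorted lists.
- **One exact algorithm.** Phillips needs different algorithms for different bounds, and a separate Monge argument when the table is indexed by budget. Our lists are short whenever either $B$ or $C$ is small.
- **No separate approximate search.** Phillips adapts her searches to ranges of capacities and omits the proof of the error bound. We round the input and call the exact algorithm. Our time bound also includes finding the rounding scale.

The individual tools are known. McMasters and Mustin [10] already used the dual for partial attacks when $s$ and $t$ share a face. The closest later treatment we know is by Zenklusen [12], who relaxes cycles to closed walks, as we do. For directed planar networks without partial cuts he obtains time $O(B\ell^2n\lg n)$, where $\ell$ is the number of arcs on a shortest $s$-$t$ path. He remarks that the technique extends to partial cuts, but does not work out that case.

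Our lists come from Hansen's bicriterion search [4], with a small heap in the spirit of [9]. The sliding-window queue is folklore. Rounding for restricted shortest paths is developed by Hassin [5] and Lorenz and Raz [8], and we take from Holzmüller [6] the idea of halving the scale so that running times form a geometric series. The schemes of [6, 8] start from a bottleneck edge, whose capacity is a lower bound on the optimum. Partial cuts invalidate that bound, so we use a rule that skips useless scales instead.

Section 2 turns attacks into walks. Section 3 finds the best walk, and section 4 derives the FPTAS. Sections 5 and 6 discuss variants and open questions.

## 2 STRUCTURE OF AN OPTIMAL ATTACK

In this section we replace the planar network by a directed graph in which we need only find a good walk between two nodes.

A *cut* is the set of edges leaving some set of nodes. We use planar duality in its textbook form [2, sections 1.9 and 4.6]: *in a connected plane graph, a set of edges is a cut if and only if its dual edges have even degree at every dual node, that is, if and only if they split into edge-disjoint cycles.* Loops and pairs of parallel edges count as cycles.

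The boundaries of $f_1,\dots,f_k$ are connected, and consecutive ones share an edge. Their union therefore contains an $s$-$t$ path $P$. Breadth-first search finds the faces and $P$ in time $O(n)$. Put $\pi_e=1$ if $e\in P$ and $\pi_e=0$ otherwise. A cut separates $s$ from $t$ exactly when it contains an odd number of edges of $P$.

Form a directed graph with a node $(f,p)$ for each face $f$ and each parity $p\in\{0,1\}$. For each edge $e$, with faces $f$ and $g$ on its two sides, and for each $p$, include the arcs
$$(f,p)\to(g,p\oplus\pi_e)\qquad\text{and}\qquad(g,p)\to(f,p\oplus\pi_e).$$
These arcs have capacity $c_e$ and cost $d_e$.

The *search graph* $H$ consists of $k$ disjoint copies of this graph and two more nodes $a$ and $z$. For the $i$th copy, add arcs $a\to(f_i,0)$ and $(f_i,1)\to z$ of zero capacity and zero cost. Then $H$ has size $O(nk)$. Its $a$-$z$ walks represent the closed dual walks that start at some $f_i$ and cross $P$ an odd number of times.

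Suppose each step of a walk is given its own fraction $\alpha\in[0,1]$. The *cost* of the walk is $\sum\alpha d_e$ and its *residual* is $\sum(1-\alpha)c_e$, both summed over steps. A step is *partial* if $0<\alpha<1$, and a walk with no partial step is *all/none*. A *plan* is an $a$-$z$ walk, with fractions, of cost at most $B$.

**Lemma 1.** *Any plan can be converted in linear time into an attack whose value is at most the plan's residual. Some plan has residual $C$ and at most one partial step.*

**Proof.** Given a plan, consider the edges that its closed dual walk crosses an odd number of times. Their duals have even degree everywhere, so they form a cut. This cut contains an odd number of edges of $P$, so it separates $s$ from $t$. Give each of its edges the fraction of one step that crosses it, and give all other edges fraction 0. The unused steps contribute nonnegative amounts to the cost and residual. Hence we have an attack, and it leaves the cut with at most the plan's residual. In particular, every plan has residual at least $C$.

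Conversely, take an optimal attack and a minimum $s$-$t$ cut of the damaged network. The dual of this cut splits into cycles, one of which crosses $P$ an odd number of times. That cycle crosses an edge of $P$, so it visits some $f_i$. Copying the attack's fractions onto it gives a plan of residual at most $C$.

Now raise the fraction of every zero-cost step to 1. While two steps are partial, move spending from one to the other, favoring the larger ratio $c_e/d_e$, until one of them stops being partial. This preserves the cost and does not increase the residual. ∎

It remains to find a plan of least residual. Planarity plays no further role.

## 3 A PSEUDOPOLYNOMIAL-TIME ALGORITHM FOR PLANAR GRAPHS

In this section we list the useful all/none walks out of $a$ and into $z$, and then join them across the partial step.

The *label* of an all/none walk is the pair $(x,y)$ of its residual and its cost. One label *dominates* another if it is no larger in either coordinate. Fix a limit $L$, either a positive integer or $\infty$, and put $N=1+\min\{L,B\}$. A label is *admissible* if $x\le L$ and $y\le B$.

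**Lemma 2.** *In time $O(nkN\lg n)$ we can compute, for every node $v$ of $H$, a list $A(v)$ of at most $N$ admissible labels of all/none $a$-$v$ walks, sorted by decreasing cost. Every admissible label of an all/none $a$-$v$ walk is dominated by a member of $A(v)$.*

**Proof.** Begin with the label $(0,0)$ pending at $a$. Repeatedly remove the lexicographically least pending label $(x,y)$, say at $v$. Append it to $A(v)$ if it is admissible and is not dominated by the last member of $A(v)$. When it is appended, for each arc $e=(v,w)$ make $(x+c_e,y)$ pending at $w$, and also $(x,y+d_e)$ if $d_e<\infty$.

Labels are removed in lexicographic order, since the increments are nonnegative. Thus $y$ strictly decreases along $A(v)$ and $x$ strictly increases. Both are integers, so $|A(v)|\le N$.

Domination follows by induction on the number of steps, starting from the empty walk. If a walk has an admissible label, so does the walk without its last step, and a listed label dominates that one. Its extension by the last step becomes pending, and is either appended or dominated by a listed label.

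In all, $O(nkN)$ labels are created. Those created by one arc and one of its two increments arrive in sorted order, so we store them in a first-in first-out queue. A heap holding the fronts of these $O(nk)$ queues handles each label in time $O(\lg n)$. Predecessor pointers recover the walks. ∎

Reversing the arcs gives corresponding lists $Z(v)$ for walks from $v$ to $z$.

**Lemma 3.** *In time $O(nkN\lg n)$ we can return a plan or report failure, in such a way that a plan of residual $C$ is returned whenever $C\le L$.*

**Proof.** We return the best of two kinds of candidate, and report failure if there is none. The first kind is an all/none plan listed in $A(z)$. The second consists of an arc $e=(u,v)$ with $0<d_e<\infty$ and labels $(x,y)\in A(u)$ and $(x',y')\in Z(v)$ such that
$$B-d_e\;\le\;y+y'\;\le\;B. \tag{1}$$
It follows the two walks and spends the remaining $B-y-y'$ on $e$. By (1), this is a plan. Writing $\rho=c_e/d_e$, its residual is
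$$(x+\rho y)+(x'+\rho y')+(c_e-\rho B). \tag{2}$$

Suppose $C\le L$. If some all/none plan has residual $C$, then $A(z)$ contains one. Otherwise, Lemma 1 gives an optimal plan with exactly one partial step $e=(u,v)$. The walks before and after this step have admissible labels. Replace them by dominating members of $A(u)$ and $Z(v)$. This does not increase the residual, and it leaves at least as much budget for $e$. The amount left cannot exceed $d_e$, for then destroying $e$ would give an optimal all/none plan. So (1) holds, and some candidate has residual $C$.

To find the best candidate for an arc $e$, run through $A(u)$ in order. For each $(x,y)$, by (1) and (2), we need the least *key* $x'+\rho y'$ among the members of $Z(v)$ with $y'$ in the window $[B-d_e-y,\;B-y]$. As $y$ decreases, the window slides to the right.

We therefore scan $Z(v)$ by increasing $y'$ and maintain a double-ended queue. When the right end of the window reaches a label, delete labels from the back as long as their keys are at least as large as the new key, and then append the new label. Delete labels from the front once the left end of the window passes them.

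A label deleted from the back is never needed again, because the newcomer is as good and stays in the window at least as long. Keys increase from front to back, so the front holds the minimum. Each label is inserted and deleted at most once. Each of the $O(nk)$ arcs thus takes time $O(N)$. ∎

The array printed in [11, section 4] imposes only the right-hand inequality of (1). The left-hand one is also needed, since overspending would credit $e$ with negative capacity.

**Theorem 4.** *For an undirected planar network with integer data, as in section 1, an optimal attack and its value can be found in time $O(nk(1+\min\{B,C\})\lg n)$.*

**Proof.** Apply Lemma 3 with $L=1,2,4,\dots$, using $L=\infty$ instead as soon as $L\ge B$. Stop when the returned plan has residual at most $L$. This happens exactly when $C\le L$, and the plan is then optimal. The values of $N$ sum to $O(1+\min\{B,C\})$. Lemma 1 converts the plan into an attack. ∎

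## 4 A PLANAR FULLY POLYNOMIAL-TIME APPROXIMATION SCHEME

In this section we apply Theorem 4 to a sequence of rounded networks. Nothing else about the exact algorithm is used.

For a *scale* $r>0$, let $G_r$ be $G$ with capacities $\lfloor c_e/r\rfloor$. The costs and budget are unchanged, so $G$ and $G_r$ have the same attacks. Let $\alpha^r$ be an optimal attack on $G_r$, and let $C_r$ be its value there. We continue to write $\mathrm{val}$ for values in $G$. Let $\tau(r)$ be the largest capacity of $G$ that is less than $r$, or 0 if there is none, and put
$$\sigma(r)=\max\{rC_r,\;\tau(r)\}.$$

**Lemma 5.** *For every $r>0$,*
$$rC_r\;\le\;C\;\le\;\mathrm{val}(\alpha^r)\;\le\;\min\{\,rC_r+mr,\;\;(m+2)\,\sigma(r)\,\}.$$

**Proof.** The first inequality holds because $r\lfloor c_e/r\rfloor\le c_e$, and the second by the definition of $C$. For the last, note that every edge satisfies
$$c_e\le r\lfloor c_e/r\rfloor+r\qquad\text{and}\qquad c_e\le 2r\lfloor c_e/r\rfloor+\tau(r).$$
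The latter follows by treating $c_e\ge r$ and $c_e<r$ separately. Multiply each inequality by $1-\alpha^r_e$ and sum over a minimum cut of the damaged $G_r$. This bounds $\mathrm{val}(\alpha^r)$ by $rC_r+mr$ and by $2rC_r+m\tau(r)$. ∎

Given $\epsilon>0$, the scheme starts with $r=1+\max_ec_e$ and repeats the following round.

1. Compute $\alpha^r$ and $C_r$ by Theorem 4.
2. If $C_r\ge m/\epsilon$ or $\sigma(r)=0$, return $\alpha^r$.
3. Replace $r$ by $\min\{r/2,\;\sigma(r)\}$.

**Theorem 6.** *For an undirected planar network as in section 1 and any $\epsilon>0$, the scheme returns an attack of value at most $(1+\epsilon)C$ in time $O(n^2k(1+1/\epsilon)\lg n)$.*

**Proof.** If $C_r\ge m/\epsilon$, Lemma 5 gives $\mathrm{val}(\alpha^r)\le(1+\epsilon)rC_r\le(1+\epsilon)C$. If $\sigma(r)=0$, it gives $\mathrm{val}(\alpha^r)=0$. So the answer is correct.

Since $C_r\le C/r$, a round takes time $O(nk(1+C/r)\lg n)$. It suffices to show that $\sum(1+C/r)$, taken over all rounds, is $O(Q)$, where $Q=3m(1+1/\epsilon)$.

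*At most $m+1$ rounds have $r>C$.* Suppose consecutive scales $r>r'$ both exceed $C$. Then $rC_r\le C<r'\le\sigma(r)$, which forces $r'\le\tau(r)$. Hence some capacity lies in $[r',r)$. These intervals are disjoint, so there are at most $m$ of them. Each of these rounds contributes less than 2 to the sum.

*Every round has $C/r\le Q$.* Initially $C\le mr$. If a round at scale $r$ does not return, Lemma 5 gives
$$C\le m(1+1/\epsilon)\,r\le Q\cdot\frac r2\qquad\text{and}\qquad C\le(m+2)\,\sigma(r)\le Q\,\sigma(r).$$
The bound therefore holds at the next scale.

The ratio $C/r$ at least doubles in each round. The rounds with $r\le C$ thus contribute at most $\sum 2C/r\le4Q$, and in particular the scheme terminates. ∎

All numbers have polynomial length. Indeed, a new scale is a capacity, or half the old scale, or $C_r$ times the old scale. By (2), $C_r$ is an integer or a fraction whose denominator is one of the finite costs.

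## 5 EXTENSIONS

In this section we note three variants that need no new argument.

If partial cuts are forbidden, Lemma 1 holds with all/none plans, and Lemma 3 needs only the candidates in $A(z)$. Lemma 5 does not depend on which attacks are allowed. Both theorems therefore remain true.

For undirected planar multigraphs, both theorems hold with $n+m$ in place of $n$, since simplicity was used only to get $m=O(n)$.

Finally, each half of the exact bound needs only one kind of integrality. If only the capacities are integers, we never switch to $L=\infty$ and obtain the bound in terms of $C$. If only the costs are integers, we start with $L=\infty$ and obtain the bound in terms of $B$.

## 6 CONCLUSIONS

The planar theorem rests on three facts. An optimal attack is a walk with at most one partial step. The best such step is found by a sliding window over two lists of undominated labels. An exact algorithm whose time is linear in the optimum yields an FPTAS by rounding.

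We have not treated the extension to directed planar networks announced in [11]. Parity does not tell us which way a cycle winds around the source, and Zenklusen [12] tracks an integer crossing number instead. We also leave open whether the factor $k$ can be reduced to a polylogarithmic one, as it can for ordinary planar minimum cuts.

## REFERENCES

[1] A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, and R. Wilber, "Geometric applications of a matrix-searching algorithm", *Algorithmica*, 2:195–208, 1987.

[2] R. Diestel, *Graph Theory*, 5th edition, Springer, 2017.

[3] L. R. Ford Jr. and D. R. Fulkerson, *Flows in Networks*, Princeton Univ. Press, 1962.

[4] P. Hansen, "Bicriterion path problems", in *Multiple Criteria Decision Making Theory and Application*, Springer, 1980, pp. 109–127.

[5] R. Hassin, "Approximation schemes for the restricted shortest path problem", *Math. Oper. Res.*, 17(1):36–42, 1992.

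[6] D. Holzmüller, "Improved approximation schemes for the restricted shortest path problem", arXiv:1711.00284, 2017.

[7] A. Itai and Y. Shiloach, "Maximum flow in planar networks", *SIAM J. Comput.*, 8(2):135–150, 1979.

[8] D. H. Lorenz and D. Raz, "A simple efficient approximation scheme for the restricted shortest path problem", *Oper. Res. Lett.*, 28(5):213–219, 2001.

[9] P. Maristany de las Casas, A. Sedeño-Noda, and R. Borndörfer, "An improved multiobjective shortest path algorithm", *Comput. Oper. Res.*, 135, 2021.

[10] A. W. McMasters and T. M. Mustin, "Optimal interdiction of a supply network", *Naval Res. Logist. Quart.*, 17:261–268, 1970.

[11] C. A. Phillips, "The network inhibition problem", *Proc. 25th ACM STOC*, 1993, pp. 776–785.

[12] R. Zenklusen, "Extensions to network flow interdiction on planar graphs", arXiv:0801.1737, 2008. Journal version: "Network flow interdiction on planar graphs", *Discrete Appl. Math.*, 158:1441–1455, 2010.
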